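# A Sharp Threshold for the Local Convergence of Warm-Started Picard–Duhamel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

PaPi trains neuro-spectral models by carrying a trajectory from one optimizer step to the next and refining it with only $K$ Picard–Duhamel sweeps, usually two. A cold solve can need about $eLT$ sweeps, where $L$ is the Lipschitz constant of the learned force and $T$ is the horizon. We determine how much of this cost the warm start can save in the worst case, for local convergence with exact time integrals and constant optimizer coefficients. Our example is a plane wave of the cubic Schrödinger equation, with one trainable parameter, polynomial time weights and an exactly quadratic loss. For large $LT$, every $2\le K\le eLT$ and every linear optimizer of fixed memory $r$, halving a small error takes at least $(LT)^{-C}e^{c(eLT-K)}$ steps. A budget of $S$ steps therefore saves only $O(\log(SLT))$ sweeps per step. Conversely, $eLT$ sweeps plus a logarithmic conditioning term suffice near every smooth, nondegenerate, zero-residual solution with nonexpansive linear flow. For $K=2$, fixed $T$ and $L\to\infty$, the plane-wave solution is unstable for every positive learning rate. If the gradient or its sign is corrected, the best spectral gap is $\exp(-(1+o(1))LT/r)$.

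## 1 Introduction

Neuro-spectral architectures (NeuSA) represent the solution of a PDE by a neural ODE for its spectral coefficients (Bizzi et al., 2025). Every training step needs a trajectory of this ODE. PaPi (Bizzi et al., 2026) computes it in parallel over time, by propagating the linear part exactly and iterating on the remainder. Its error bound after $k$ sweeps decays like $(LT)^k/k!$, which becomes small at $k\approx eLT$.

Training uses far fewer sweeps. Each step starts from the previous trajectory, performs $K$ sweeps, and differentiates through those sweeps only. On the Korteweg–de Vries benchmark, training uses two sweeps per step, whereas inference uses 32. The convergence theorems of Bizzi et al. (2026) hold the parameters fixed, so they do not say how far this saving can go.

We show that in the worst case it is only logarithmic in the number of training steps. A parameter update perturbs the carried trajectory, and later sweeps amplify the perturbation before they remove it. After $m$ steps the amplification is roughly $(LT)^{mK}/(mK)!$, even when the learned flow is an isometry. The optimizer receives this transient as a delayed gradient. It remains stable only with a very small learning rate, which leaves an eigenvalue very close to one.

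Our results concern local convergence, exact time integrals and constant optimizer coefficients. Specifically:

- We prove that on a Schrödinger plane wave with polynomial time weights, the time to halve an error is exponential in $eLT-K$, up to powers of $LT$. This holds for large $LT$, all $2\le K\le eLT$ and all tunings of a linear optimizer with fixed memory. A matching upper bound for general zero-residual problems shows that the constant $e$ is exact.
- We find the exact exponent for the default $K=2$ on this problem. With memory $r$, the best spectral gap is $\exp(-(1+o(1))LT/r)$, even when the backward pass is exact.
- We show that, on the same problem, adding damping to the splitting makes the two-sweep rate polynomial.

## 2 Related Work

**One-shot optimization.** Updating parameters and an unconverged state together goes back at least to Ta'asan (1991). The closest analysis to ours is by Bonazzoli et al. (2022), who study gradient descent with $K$ warm-started state and adjoint iterations for linear inverse problems. They obtain sufficient step-size conditions, which they complement with necessary and sufficient ones for a scalar state. Our characteristic function is an analogue of their eigenvalue equation. We use it to bound the rate of all optimizers with a given memory, uniformly in $K$.

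**Truncated differentiation.** Shaban et al. (2019) analyze truncated backpropagation, and Ji et al. (2022) show that a fixed number of inner steps can leave a nonvanishing error. Scieur et al. (2022) describe the transient growth of unrolled derivatives. Mehmood et al. (2026) explain how warm starts mitigate it for contractive inner maps. In our example the exact solution is a fixed point for every $K$, so there is no bias. The obstruction lies in the feedback between the solver and the optimizer.

**Parallel time integration.** The transient growth of Picard iteration is classical (Nevanlinna, 1989; Lumsdaine & Wu, 1997). Gonzalez et al. (2025) and Lu et al. (2026) relate the conditioning of a parallel solve to the stability of the flow. Those results concern a fixed vector field. Our learned flow is a rotation, and its training loss has condition number one.

**Lower bounds from characteristic polynomials.** Arjevani et al. (2016) bound the rates of stationary $r$-step optimizers through the value of a polynomial at one, and our exponent $1/r$ arises in the same way. Arjevani et al. (2020) use generating functions to treat a fixed delay. Here the characteristic function is entire, and the number of significant eigenvalues grows with $LT/K$. We count them with Fejér kernels, in the tradition of Erdős & Turán (1950).

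## 3 Method

### 3.1 Background

Consider a finite-dimensional system $X'=AX+F_*(X)$ on $[0,T]$ and a model $X'=AX+F_\theta(X)$, both started at $X_0$. One sweep is

$$
(P_\theta Z)(t)=e^{tA}X_0+V[F_\theta(Z)](t),\qquad (Vf)(t)=\int_0^te^{(t-v)A}f(v)\,dv .
$$

As in NeuSA, the learned field supplies the time derivative, so the PDE residual along a curve $Y$ is $F_\theta(Y)-F_*(Y)$. Let $\|\cdot\|$ be the $L^2$ norm for a probability density $w$ on $[0,T]$. Algorithm 1 of Bizzi et al. (2026), with exact integrals, is

$$
Z_{n+1}=P_{\theta_n}^KZ_n,\qquad
g_n=\nabla_\theta\,\tfrac12\big\|(F_\theta-F_*)(P_\theta^KZ_n)\big\|^2\Big|_{\theta=\theta_n}. \tag{1}
$$

The *exact loss* is the same squared residual along the exact model trajectory.

### 3.2 Optimizers and Local Rates

An *$r$-step optimizer* is a recursion with constant real coefficients,

$$
\sum_{i=0}^ra_i\theta_{n-i}+\sum_{i=1}^rb_ig_{n-i}=0 . \tag{2}
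$$

Write $a(\zeta)=\sum a_i\zeta^i$ and $b(\zeta)=\sum b_i\zeta^{i-1}$. We require that $a(0)=1$, $a(1)=0$, and that $a$ has no zeros in $|\zeta|<1$. Thus the optimizer can rest at any parameter and does not diverge exponentially when the gradients vanish. The polynomial $b$ is arbitrary, and all coefficients may be tuned to the problem. We say that the learning rate is positive if $b(1)>0$.

Gradient descent has $a=1-\zeta$ and $b=\eta$. The heavy-ball and Nesterov methods have $r=2$. Adam with constant hyperparameters and no bias correction linearizes to the heavy-ball method at a zero gradient (cf. Bock & Weiß, 2019).

A parameter with zero residual, together with its trajectory, is a fixed point of (1)–(2). Let $\rho$ be the spectral radius of the derivative of the training map there. We call $1-\rho$ the *spectral gap*. If $S$ steps halve every sufficiently small perturbation of the training state, then $\rho^S\le1/2$, and hence

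$$
1-\rho\ge \frac1{2S}. \tag{3}
$$

### 3.3 The Plane-Wave Problem

On the circle, consider

$$
u_t=iu_{xx}+i|u|^2u,\qquad u(0,x)=\sqrt L\,e^{ikx},\qquad L\ge1 .
$$

Take $A=i\partial_{xx}$ and $F_\theta(u)=iL\theta u$ with $\theta\in\mathbb R$. The model is exact at $\theta=1$, where $F_\theta$ has Lipschitz constant $L$. We use weights proportional to $(1+t)^{-q}$, with $q\ge0$ fixed. PaPi uses $q=2$.

All iterates remain in one Fourier mode. Write $u=\sqrt L\,e^{i(kx-k^2t)}Z(Lt)$ and $\tau=LT$. In the new time variable $t\in[0,\tau]$, the sweep and the loss are

$$
P_\theta Z=1+i\theta\int_0^tZ(v)\,dv,\qquad
\tfrac12\int_0^\tau|Y|^2\big(\theta-|Y|^2\big)^2w\,dt, \tag{4}
$$

where $Y=P_\theta^KZ$ and $w(t)\propto(L+t)^{-q}$. We have dropped a constant factor from the loss.

The exact trajectory is $e^{i\theta t}$, so the exact loss is $\frac12(\theta-1)^2$. One exact gradient step minimizes it. Cold sweeps produce the Taylor polynomials of $e^{it}$, and reach a fixed accuracy after $e\tau+O(\log\tau)$ sweeps.

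Let $\varphi(t)$ be the derivative of $\theta-|Y(t)|^2$ that the backward pass uses at the fixed point, and put $s=\int\varphi w$. The true derivative is $1$. To separate the effect of truncating the derivative from that of carrying the trajectory, we also study the *exact-derivative variant*

$$
g_n=\int_0^\tau\big(\theta_n-|Z_{n+1}|^2\big)\,w\,dt,
$$

for which $\varphi=1$ and $s=1$.

### 3.4 Convergence and Lower Bounds

We first give a sufficient number of sweeps for a general problem.

**Theorem 1.** *Let $F_\theta(X)$ and $F_*(X)$ be $C^2$, let $\|e^{tA}\|_{\rm op}\le1$ for $t\ge0$, and let $\theta_*$ have zero residual. Along its trajectory, suppose that*

$$
\|D_XF_{\theta_*}\|_{\rm op}\le L,\qquad \|D_XF_{\theta_*}-D_XF_*\|_{\rm op}\le2L,\qquad \|\partial_\theta F_{\theta_*}\|_{\rm op}\le G .
$$

*Suppose also that the Hessian of the exact loss at $\theta_*$ has eigenvalues in $[\mu,\Lambda]$, with $\mu>0$. If $K\ge1$ and*

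$$
K\ge eLT+\log\big(200\,G\sqrt\Lambda/\mu\big),
$$

*then gradient descent with $\eta=1/\Lambda$ has $\rho\le1-\mu/(2\Lambda)$.*

For the plane wave (4), this gives $\rho\le1/2$ whenever $K\ge e\tau+6$. Our main result describes what happens below this threshold.

**Theorem 2.** *Fix $r\ge1$ and $q\ge0$. There are $c,C,\kappa,\tau_0>0$ such that the following hold for the plane-wave problem with $\tau\ge\tau_0$.*

*(a) For $2\le K\le e\tau$, scheme (1) with any $r$-step optimizer satisfies*

$$
1-\rho\le\tau^C e^{-c(e\tau-K)} .
$$

*(b) For $2\le K\le\kappa\tau$, the same bound holds for the exact-derivative variant.*

*(c) For $2\le K\le e\tau$ and either variant, gradient descent with a suitable step, of the same sign as $s$, satisfies $1-\rho\ge|s|\,e^{-2(e\tau-K)}/100$.*

Combining (a) with (3), if $K\ge2$ and $S$ steps halve every small perturbation, then

$$
K\ge eLT-O\big(\log(SLT)\big). \tag{5}
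$$

Part (c) shows that the exponential dependence on $e\tau-K$ has the right order whenever $|s|$ is bounded below. All proofs are in Appendix A.

## 4 Training with Two Sweeps

### 4.1 The Exact Exponent

For the default number of sweeps, we can determine exactly how much memory helps.

**Theorem 3.** *Consider the plane-wave problem with $K=2$. Fix $T$, $q$ and $r$, and let $L\to\infty$.*

*(a) For large $L$, scheme (1) has $\rho>1$ for every $r$-step optimizer with positive learning rate. If $q=0$, this holds whenever $\tau\ge\pi$.*

*(b) For both scheme (1) and the exact-derivative variant,*

$$
\sup_{r\text{-step optimizers}}(1-\rho)=\exp\Big(-(1+o(1))\frac\tau r\Big).
$$

*Moreover, uniformly over optimizers with $\rho<1$, we have $\max_{|\zeta|=1}|b(\zeta)|\le e^{-(1-o(1))\tau}$.*

By (a), scheme (1) approaches the supremum only with a negative learning rate. Even with the exact derivative, the best relaxation time $1/(1-\rho)$ is $e^{(1+o(1))LT}$ for gradient descent and $e^{(1+o(1))LT/2}$ with momentum. The exponent in (b) is attained by passing the gradient through $r-1$ exponential moving averages.

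### 4.2 A Damped Splitting

The splitting can be changed without changing the model or its residual. We subtract $\sigma I$ from $A$ and add $\sigma X$ to both forces. The convergent Born series of Osnabrugge et al. (2016) uses artificial damping in a similar way.

**Proposition 4.** *For the plane-wave problem with $\tau\ge12$ and $K=2$, take $\sigma=L\tau$ in the original time units. Then scheme (1), with gradient descent and $\eta=1/(100\tau^3)$, satisfies $1-\rho\ge1/(300\tau^3)$.*

Thus enlarging the remainder, which makes the usual bound for a cold solve worse, can widen the spectral gap of training by an exponential factor.

### 4.3 Discussion

The lower bounds concern the rate at the solution, for exact integrals and the undamped splitting. They do not cover time-varying optimizer coefficients, and some such restriction is necessary: holding $\theta$ fixed for many steps reproduces a converged solve. They also do not cover exponentially decaying weights, which in this example would allow $\theta$ to be read from the residual near $t=0$.

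The experiments of Bizzi et al. (2026) use other equations, finite grids and decaying learning rates, and our results do not contradict them. They show that the success of two sweeps must depend on more than a stable flow and a well-conditioned loss.

## 5 Conclusions

For local convergence with a stationary optimizer of bounded memory, warm-started Picard–Duhamel training has the same worst-case threshold $eLT$ as a cold solve. On our example, staying $\Delta$ sweeps below it costs exponentially many steps in $\Delta$, up to powers of $LT$. With two sweeps, memory $r$ divides the exponent by exactly $r$. Whether damping gives a polynomial guarantee for a broad class of learned fields remains open.

## AI Use Statement

This paper was written by an AI model. It reports no numerical experiments.

## A Proof of Convergence and Lower Bounds

We begin with the lemmas. Write $\pi_j(x)=x^j/j!$. Constants may change from line to line, and may depend on $r$, $q$ and any other parameters declared fixed.

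### A.1 The Characteristic Function

Along the zero-residual trajectory, put $J=D_XF_{\theta_*}$, $J_*=D_XF_*$ and $U=\partial_\theta F_{\theta_*}$. The derivative of the residual through $j$ sweeps is

$$
d_j=U+(J-J_*)\sum_{l<j}(VJ)^lVU .
$$

It maps parameters to $L^2(w)$. Let $E_j=d_j-d_\infty$, and define

$$
H(\zeta)=\sum_{m\ge1}d_K^*E_{mK}\,\zeta^m,\qquad \Gamma(\zeta)=\zeta\,d_K^*d_\infty+(1-\zeta)H(\zeta).
$$

These functions are entire, because the powers of the Volterra operator $VJ$ decay factorially.

**Lemma 5.** *The nonzero spectrum of the derivative of the training map consists of the numbers $1/\zeta$ for which $p(\zeta)=a(\zeta)I+b(\zeta)\Gamma(\zeta)$ is singular.*

*Proof.* We use continuous trajectories with the supremum norm. The derivative is the sum of a finite-rank operator and the compact operator $(VJ)^K$, so its nonzero spectrum consists of eigenvalues. An eigenvector for $1/\zeta$ is a nonzero solution of the complexified linearized recursion that is proportional to $\zeta^{-n}$. For such a solution, the trajectory equation

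$$
\delta Z_{n+1}=(VJ)^K\delta Z_n+\sum_{l<K}(VJ)^lVU\,\delta\theta_n
$$

has the unique solution $\delta Z_{n+1}=\sum_{l\ge0}(VJ)^lVU\,\delta\theta_{n-\lfloor l/K\rfloor}$. The residual vanishes at the fixed point, so

$$
\delta g_n=d_K^*\big(U\delta\theta_n+(J-J_*)\delta Z_{n+1}\big)
=d_K^*\Big(d_K+\sum_{m\ge1}(E_{(m+1)K}-E_{mK})\zeta^m\Big)\delta\theta_n .
$$

Thus $\zeta\,\delta g_n=\Gamma(\zeta)\delta\theta_n$, and a nonzero solution has $\delta\theta_n\ne0$. Equation (2) becomes $p(\zeta)\delta\theta_n=0$. ∎

### A.2 Estimates for the Plane Wave

For the plane wave, $U=ie^{it}$, $J=i$, and $(J-J_*)y=-2ie^{it}\operatorname{Re}(e^{-it}y)$. We drop the common unimodular factor $ie^{it}$ and regard $d_j$ as a real function. Since $(iV)^le^{it}=e^{it}-\sum_{k<l}\pi_k(it)$,

$$
d_j(t)=1-2j+2\operatorname{Re}\Big[e^{-it}\sum_{k<j}(j-k)\pi_k(it)\Big]. \tag{6}
$$

This gives $d_j(0)=1$, $d_j'(0)=0$ and $d_j''=-2\operatorname{Re}[e^{-it}\pi_{j-1}(it)]$. Hence $d_\infty=1$ and

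$$
E_j(t)=-2\operatorname{Re}\int_0^t(t-v)e^{-iv}\pi_{j-1}(iv)\,dv,\qquad |E_j(t)|\le2\pi_{j+1}(t). \tag{7}
$$

Scheme (1) has $\varphi=d_K$. The proof of Lemma 5 also applies to the exact-derivative variant, with $d_K^*$ replaced by the pairing with $\varphi=1$. In both cases

$$
p=a+b\Gamma,\qquad \Gamma=s\zeta+(1-\zeta)H,\qquad H=\sum_{m\ge1}h_m\zeta^m,\qquad h_m=\langle\varphi,E_{mK}\rangle .
$$

Put

$$
D=\|\varphi\|,\qquad B=D\max_{|\zeta|=1}|b|,\qquad M(R)=\max_{|\zeta|=R}|p| .
$$

Then $|s|\le D$, so $|p(1)|\le B$. Also $|a|\le2^r$ on the unit disk. By (7), $|h_m|\le D\tau\pi_{mK}(\tau)$. For $\tau\ge1$ and $|\zeta|=R=(x/\tau)^K$, it follows that

$$
|H|\le D\tau e^x,\qquad |\Gamma|\le3\max(1,R)\,D\tau e^x . \tag{8}
$$

Finally, the weight satisfies

$$
1\le w(t)/w(\tau)\le(\tau/t)^q,\qquad w(\tau)\ge\tau^{-1}(1+\tau)^{-q}. \tag{9}
$$

**Lemma 6.** *Along a sequence with $\tau\to\infty$ and $j\ge2$, suppose $j/\tau\to\nu\in[0,\infty)$ and $i^{j-1}e^{-i\tau}\to\xi$. Then, for each $u\ge0$,*

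$$
\frac{E_j(\tau-u)}{2\pi_{j-1}(\tau)}\longrightarrow e^{-\nu u}\operatorname{Re}\frac{\xi e^{iu}}{(1+i\nu)^2}.
$$

*Moreover, $|d_j|\le10\pi_{j-1}(\tau)$ on $[0,\tau]$ whenever $2\le j\le\tau/2$.*

*Proof.* Put $t=\tau-u$, so that $\pi_{j-1}(t)/\pi_{j-1}(\tau)\to e^{-\nu u}$. By (7),

$$
E_j(t)=-2\pi_{j-1}(t)\operatorname{Re}\Big[i^{j-1}e^{-it}\int_0^ty(1-y/t)^{j-1}e^{iy}\,dy\Big].
$$

If $\nu>0$, dominated convergence shows that the integral tends to $(\nu-i)^{-2}=-(1+i\nu)^{-2}$.

For the other claims, observe that for $t\le\tau$ the term $k=j-1-l$ in (6) has modulus at most $(l+1)(j/\tau)^l\pi_{j-1}(\tau)$. Also $\pi_{j-1}(\tau)\ge(\tau/j)^{j-1}$. If $\nu=0$, all terms except $l=0$ are therefore negligible, as is the constant $2j$. If $j\le\tau/2$, the sum is at most $4\pi_{j-1}(\tau)$, and $j\le2^{j-1}\le\pi_{j-1}(\tau)$. ∎

**Lemma 7.** *Fix $0<\nu_1<\nu_2<1$. There is $\kappa>0$ such that the following holds for large $\tau$, for $2\le K\le\kappa\tau$ and for either variant. There is an integer $j\in[\nu_1\tau,\nu_2\tau]$ such that, with $R=(j/\tau)^K$, every $b$ of degree less than $r$ satisfies*

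$$
\max_{|\zeta|\le R}|b\Gamma|\ge\tau^{-C}R^rBe^j .
$$

*Proof.* We first find $j=mK$ in this interval with

$$
|h_m|\ge\tau^{-q-2}D\,\pi_j(\tau). \tag{10}
$$

Suppose this fails for every choice of $\kappa$ and of the lower bound on $\tau$. Then there are counterexamples with $\tau\to\infty$ and $K/\tau\to0$. Pass to a subsequence on which the variant is fixed and $i^{K-1}e^{-i\tau}\to\xi$.

Set $n_0=1$ if $\varphi=1$, and $n_0=2\pi_{K-1}(\tau)$ if $\varphi=d_K$. By Lemma 6, $|\varphi|\le5n_0$ and $\varphi(\tau-u)/n_0\to\varphi_\infty(u)$, where $\varphi_\infty$ is $1$ or $\operatorname{Re}(\xi e^{iu})$, respectively.

For $\nu>0$, choose $m\equiv1\pmod4$ with $j/\tau\to\nu$. Then $i^{j-1}=i^{K-1}$. By (7) and (9),

$$
|E_j(\tau-u)|\,w(\tau-u)\le C_\nu\, w(\tau)\,\pi_{j-1}(\tau)\,e^{-\nu u/2}.
$$

Dominated convergence gives

$$
\frac{h_m}{2n_0w(\tau)\pi_{j-1}(\tau)}\longrightarrow
\mathcal I(\nu)=\operatorname{Re}\Big[\frac{\xi}{(1+i\nu)^2}\int_0^\infty\varphi_\infty(u)e^{-(\nu-i)u}\,du\Big].
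$$

If $\varphi=1$, then $\mathcal I(\nu)=\operatorname{Re}[i\xi(1+i\nu)^{-3}]$. If $\varphi=d_K$, the integral is $\frac12\big(\bar\xi/\nu+\xi/(\nu-2i)\big)$, so $\mathcal I(\nu)\sim1/(2\nu)$ as $\nu\to0$. In both cases $\mathcal I$ is real analytic on $(0,\infty)$ and not identically zero. Choose $\nu\in(\nu_1,\nu_2)$ with $\mathcal I(\nu)\ne0$. By (9) and $D\le5n_0$, (10) then holds far enough along the subsequence, a contradiction.

Now choose $R'\in[(1-1/\tau)R,R]$ at distance at least $R/(2r\tau)$ from the moduli of the zeros of $b$. On $|\zeta|=R'$, each zero $z$ satisfies $|\zeta-z|\ge(1+|z|)R/(6r\tau)$. Therefore

$$
|b(\zeta)|\ge\big(R/(6r\tau)\big)^r\,B/D .
$$

By Cauchy's inequality, (10) and Stirling's formula,

$$
\max_{|\zeta|=R'}|H|\ge|h_m|(R')^m\ge\tfrac14\tau^{-q-2}D\,\pi_j(j)\ge\tau^{-C}De^j .
$$

The claim follows from $|\Gamma|\ge(1-\nu_2)|H|-D$. ∎

### A.3 Locating the Eigenvalues

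If $\rho<1$, then $p$ has no zeros in the closed unit disk, and $p(0)=1$. Harnack's inequality applied to $\log M(R_2)-\log|p|$ gives

$$
\log M(R_1)\le\frac{2R_1}{R_1+R_2}\log M(R_2),\qquad 0<R_1<R_2\le1 . \tag{11}
$$

**Lemma 8.** *Suppose $\rho<1$, $2\le K\le e\tau$ and $B\le e^\tau$, with $\tau$ large. Then $p(\zeta)=\prod_i(1-\lambda_i\zeta)$, where $|\lambda_i|\le\rho$ and $\sum_i|\lambda_i|\le C\tau/K$.*

*Proof.* For $R\ge1$, put $x=\tau R^{1/K}$. Then $\log R=K\log(x/\tau)\le x$. On $|\zeta|=R$ we have $|a|\le(2R)^r$ and $|b|\le R^{r-1}B/D$. By (8),

$$
\log M(R)\le C\tau R^{1/K}.
$$

Thus $p$ has order at most $1/2$, and Hadamard's theorem gives the product.

Let $n(R)$ count the zeros in $|\zeta|\le R$. Jensen's formula gives $Kn(R)\le\log M(e^KR)\le C\tau R^{1/2}$. Hence $\sum|\lambda_i|=\int_1^\infty n(R)R^{-2}\,dR\le C\tau/K$. ∎

A small value of $p(1)$ could in principle come from many eigenvalues at a moderate distance from one. The next lemma excludes this when the first power sums are bounded.

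**Lemma 9.** *Let $0<\gamma\le1$, $Q\ge1$, and let $N\ge1$ be a power of two. Suppose that*

$$
|\lambda_i|\le1-\gamma,\qquad \sum_i|\lambda_i|\le QN,\qquad \Big|\sum_i\lambda_i^n\Big|\le Q\quad(1\le n\le N).
$$

*Then $\prod_i|1-\lambda_i|\ge(\gamma/2N)^{CQ}$ for an absolute constant $C$.*

*Proof.* For $1\le k\le N$, let $\Psi_k(\lambda)=\sum_{n=1}^k(1-\frac n{k+1})\lambda^n$. Its coefficients sum to $k/2$. On the unit circle, $1+2\operatorname{Re}\Psi_k$ is the nonnegative Fejér kernel. Harnack's inequality therefore gives $\operatorname{Re}\Psi_k(\lambda)\ge-|\lambda|$ in the disk.

If $|\lambda|\le1$ and $|1-\lambda|\le1/(2k)$, then $\operatorname{Re}\lambda^n\ge1/2$ for $n\le k$, so $\operatorname{Re}\Psi_k(\lambda)\ge k/4$. Summing the nonnegative numbers $\operatorname{Re}\Psi_k(\lambda_i)+|\lambda_i|$ yields

$$
\#\{i:|1-\lambda_i|\le1/(2k)\}\le\frac4k\Big(\frac{Qk}2+QN\Big)\le\frac{6QN}k . \tag{12}
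$$

Expand $-\log|1-\lambda_i|=\operatorname{Re}\sum_n\lambda_i^n/n$. Summed over $i$, the terms with $n\le N$ contribute at most $Q(1+\log N)$. By the triangle inequality and summation by parts, respectively,

$$
\Big|\sum_{n>N}\frac{\lambda_i^n}n\Big|\le\min\Big\{\log\frac1\gamma,\ \frac{2|\lambda_i|}{N|1-\lambda_i|}\Big\}.
$$

We sum these tails using (12).

- Points with $|1-\lambda_i|\le1/(2N)$ contribute at most $6Q\log(1/\gamma)$.
- For each $k=1,2,4,\dots,N/2$, points with $1/(4k)<|1-\lambda_i|\le1/(2k)$ contribute at most $48Q$.
- Points with $|1-\lambda_i|>1/2$ contribute at most $4Q$.

The total is at most $CQ\log(2N/\gamma)$. ∎

**Lemma 10.** *For gradient descent on the plane wave, suppose $0<\eta s\le1$ and $|\eta H|\le1/4$ on $|\zeta|\le R$. Then $\rho\le\max\{1/R,\,1-2\eta s/3\}$.*

*Proof.* A zero of $p$ in this disk satisfies $1/\zeta=1-\eta s/(1+\eta H)$, and $|(1+\eta H)^{-1}-1|\le1/3$. ∎

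### A.4 Proofs of the Main Results

**Proof of Theorem 1.** Put $\tau=LT$. Since $\pi_l(\tau)\le e^{e\tau-l}$,

$$
\|E_j\|_{\rm op}\le2G\sum_{l>j}\pi_l(\tau)\le2Ge^{e\tau-j}.
$$

Thus $\|E_{mK}\|_{\rm op}\le\varepsilon e^{-(m-1)K}$, where $\varepsilon=\mu/(100\sqrt\Lambda)$. The Hessian of the exact loss is $\mathcal H=d_\infty^*d_\infty$. Hence $\|d_\infty\|_{\rm op}\le\sqrt\Lambda$ and $\|d_K\|_{\rm op}\le1.01\sqrt\Lambda$. For $|\zeta|\le2$,

$$
\|\Gamma(\zeta)-\zeta\mathcal H\|_{\rm op}\le2\varepsilon\sqrt\Lambda+3\cdot1.01\sqrt\Lambda\cdot\frac{2\varepsilon}{1-2/e}<\frac\mu2 .
$$

If $|\zeta|\le(1-\mu/(2\Lambda))^{-1}\le2$, then $\|\zeta(I-\eta\mathcal H)\|_{\rm op}\le1-\mu/(2\Lambda)$. Therefore

$$
p(\zeta)=I-\zeta(I-\eta\mathcal H)+\eta(\Gamma-\zeta\mathcal H)
$$

is invertible there, and Lemma 5 applies. ∎

**Proof of Theorem 2.** Write $\Delta=e\tau-K$. For (a) and (b), we may assume that $\rho<1$ and $\Delta\ge C_0\log\tau$ for a large constant $C_0$, since otherwise the bound is trivial. Take $\kappa\le1/(1000r)$ small enough for Lemma 7 with $[\nu_1,\nu_2]=[1/10,1/5]$. In each of two cases, we show that $B\le Ce^{-c\Delta}$ and that Lemma 9 applies with $Q\le C$ and $N\le\tau$.

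*Case 1: $K\le\kappa\tau$, for either variant.* Let $j$ be given by Lemma 7. Put $R_1=(j/\tau)^K$ and $R_2=(4j/\tau)^K<1$. Since $R_1^r\ge10^{-rK}\ge e^{-j/40}$, Lemma 7 and (8) give, for large $\tau$,

$$
M(R_1)\ge Be^{0.9j}-2^r,\qquad M(R_2)\le2^r+3\tau Be^{4j}.
$$

Suppose $B>e^{-j/4}$. As $R_1/R_2\le1/16$, inequality (11) implies

$$
\log B+0.9j\le\tfrac18(\log B+4j)+O(\log\tau).
$$

Then $\log B\le-\frac{16}{35}j+O(\log\tau)$, a contradiction. Hence

$$
B\le e^{-\tau/40}. \tag{13}
$$

Let $f=\log(p/a)$, with $f(0)=0$. It is analytic in the open unit disk. On $|\zeta|\le500^{-K}$ we have $|a|\ge2^{-r}$, so (8) and (13) give

$$
|f(\zeta)|\le C\tau\,e^{-\tau/40+\tau/500}. \tag{14}
$$

Lemma 8 applies. Write also $a=\prod_l(1-\alpha_l\zeta)$, with at most $r$ factors and $|\alpha_l|\le1$. The $n$th Taylor coefficient of $f$ is $(\sum\alpha_l^n-\sum\lambda_i^n)/n$. For $nK\le\tau/500$, Cauchy's inequality and (14) yield

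$$
\Big|\sum_i\lambda_i^n\Big|\le r+C\tau^2\exp\Big(-\frac\tau{40}+\frac{1+\log500}{500}\,\tau\Big)\le r+1 .
$$

Let $N$ be the largest power of two not exceeding $\tau/(500K)$. Lemma 8 gives $\sum|\lambda_i|\le CN$, as required.

*Case 2: $K>\kappa\tau$, for scheme (1).* Lemma 6, Fatou's lemma and (9) give $\|E_K\|\ge c\,w(\tau)^{1/2}\pi_{K-1}(\tau)$. Indeed, any sequence of counterexamples would have a subsequence to which Lemma 6 applies with a nonzero limit. By Stirling's formula,

$$
\log\pi_K(\tau)\ge K\log(e\tau/K)-O(\log\tau)\ge\kappa\Delta/e-O(\log\tau).
$$

For large $C_0$, it follows that $D\ge\|E_K\|-1\ge e^{c\Delta}$.

The series of $\Gamma$ begins with $D^2\zeta$. By Jensen's formula, the geometric mean of $|\Gamma|$ on $|\zeta|=1/4$ is at least $D^2/4$. The geometric mean of $|\zeta-z|$ on that circle is $\max(1/4,|z|)\ge(1+|z|)/8$. Applying this to the zeros of $b$, we obtain

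$$
M(1/4)\ge8^{-r}BD-2^r. \tag{15}
$$

If $B>e^\tau$, then (8), (11) and (15) imply $\log B\le\frac25(\log B+\tau)+O(\log\tau)$, which is impossible. So Lemma 8 applies and gives $\sum|\lambda_i|\le C$. In particular, Lemma 9 applies with $N=1$. The product formula also gives $M(1/4)\le C$, and then (15) yields $B\le C/D\le Ce^{-c\Delta}$.

*Conclusion of (a) and (b).* In both cases, Lemma 9 with $\gamma=1-\rho$ gives

$$
\Big(\frac{1-\rho}{2\tau}\Big)^{C}\le\prod_i|1-\lambda_i|=|p(1)|\le B\le Ce^{-c\Delta}.
$$

This is the claimed bound.

*Part (c).* By (7), $\|E_{mK}\|\le2e^{\Delta-(m-1)K}$ and $|s|\le D\le3e^\Delta$. On $|\zeta|\le2$,

$$
|H|\le\frac{12e^{2\Delta}}{1-2e^{-2}}\le16.5\,e^{2\Delta}.
$$

If $s\ne0$, apply Lemma 10 with $R=2$ and $\eta=\operatorname{sign}(s)\,e^{-2\Delta}/66$. If $s=0$, take $\eta=0$. ∎

**Proof of Theorem 3.** *Part (a).* By (6), $d_2(t)=-3+4\cos t+2t\sin t$. For fixed $T$, we have $w(t)=W(t/\tau)/\tau$, where $W$ is a fixed smooth nonincreasing density on $[0,1]$. In particular, $W(1)\le1$. Integration by parts gives

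$$
s=-3-2W(1)\cos\tau+o(1)\le-1+o(1).
$$

For $q=0$, the exact value is $s=-3-2\cos\tau+6\tau^{-1}\sin\tau$, which is negative for $\tau\ge\pi$. If $b(1)>0$, then $p(1)=b(1)s<0<p(0)$. So $p$ has a zero in $(0,1)$, and $\rho>1$.

*Part (b): the learning rate.* For large $L$, both variants satisfy $1/2\le|s|\le D\le C\tau$. Assume $\rho<1$, so that (13) and (14) hold. Fix $0<\varepsilon<1/20$.

By (8) and (13), $\log M(1)\le C\tau$. Apply the Borel–Carathéodory inequality to $\log p$ and $\log a$. It gives $|f|\le C_\varepsilon\tau$ on $|\zeta|\le(1-\varepsilon/2)^2$. By (14) and Hadamard's three-circles theorem, $|f|$ is exponentially small on $|\zeta|\le(1-\varepsilon)^2$. Hence $|b\Gamma|=|a|\,|e^f-1|\le1$ there.

Lemma 7 with $[\nu_1,\nu_2]=[1-2\varepsilon,1-\varepsilon]$ now gives, for large $\tau$,

$$
B\le e^{-(1-3\varepsilon)\tau}. \tag{16}
$$

Since $D\ge1/2$, this proves the bound on $b$.

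*Part (b): the upper bound on the gap.* Let $z=\sqrt\zeta$, with $\operatorname{Re}z\ge0$. Then $|\operatorname{Im}z|\le|1-z|\le|1-\zeta|$. Summing (7) with $\sum_{m\ge1}\pi_{2m-1}(y)z^{2m}=z\sinh(zy)$, we get

$$
|H(\zeta)|\le D\tau^2|z|\,e^{\tau|1-\zeta|}. \tag{17}
$$

By (16) and (17), $|p-a|\le e^{-\tau/3}$ on $|\zeta-1|\le1/2$.

Choose a circle about $1$, with radius in $[1/4,1/2]$, at distance at least $1/(10r)$ from the zeros of $a$. On it, $|a|\ge c$. By Rouché's theorem, $p$ has at most $r$ zeros $\zeta_i$ inside. The function $p/\prod(\zeta-\zeta_i)$ has no zeros inside and has modulus at least $c/2$ on the circle. The minimum principle gives

$$
B\ge|p(1)|\ge\frac c2\prod_i|1-\zeta_i|\ge\frac c2(1-\rho)^r .
$$

Together with (16), this yields $1-\rho\le e^{-(1-o(1))\tau/r}$.

*Part (b): attainment.* Put $\gamma=e^{-\tau/r}$ and choose

$$
a(\zeta)=(1-\zeta)\,\tilde a(\zeta),\qquad \tilde a(\zeta)=\Big(\frac{1+\gamma-\zeta}{1+\gamma}\Big)^{r-1},\qquad b=\eta=\operatorname{sign}(s)\,\tau^{-4}e^{-\tau}.
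$$

On $|\zeta|\le1+\gamma/2$, we have $|\tilde a|\ge c\max(\gamma,|1-\zeta|)^{r-1}$. We claim that $\eta H/\tilde a=O(1/\tau)$ there.

- For $|1-\zeta|\ge1/2$, (8) bounds the ratio by $C\tau^{-2}$.
- For $1/\tau\le|1-\zeta|\le1/2$, (17) bounds it by $C\tau^{r-2}e^{-\tau/2}$.
- For $|1-\zeta|\le1/\tau$, (17) bounds it by $C\gamma/\tau$.

A zero of $p$ in this disk satisfies $1/\zeta=1-\eta s/(\tilde a+\eta H)$. This first gives $|1-\zeta|=O(\gamma\tau^{-3})$, and therefore $\tilde a(\zeta)=(1+o(1))\gamma^{r-1}$. Substituting back,

$$
1/\zeta=1-(1+o(1))\,|s|\,\gamma\,\tau^{-4}.
$$

All other zeros have $|\zeta|>1+\gamma/2$. Hence $1-\rho\ge\tau^{-4}e^{-\tau/r}/4$ for large $\tau$. ∎

**Proof of Proposition 4.** In the scaled time variable, $V$ now has kernel $e^{-\tau(t-v)}$ and $J=\tau+i$. The quantities $U$, $J-J_*$ and $d_\infty=1$ are unchanged. Lemmas 5 and 10 still apply.

In the supremum norm, $\|V\|_{\rm op}\le1/\tau$ and $\|VJ\|_{\rm op}\le2$. Thus $|d_2-1|\le6/\tau\le1/2$, which gives $1/2\le s\le D\le3/2$.

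The exact derivative of the trajectory with respect to $\theta$ is $ite^{it}$, so

$$
E_j=2\operatorname{Re}\big[e^{-it}(VJ)^j(ite^{it})\big].
$$

Using $1\le e^{2-2u/\tau}$ for $0\le u\le\tau$,

$$
\|(VJ)^{2m}\|_{\rm op}\le(\tau^2+1)^m\int_0^\tau e^{-\tau u}\pi_{2m-1}(u)\,du
\le\frac{e^2(\tau^2+1)^m}{(\tau+2/\tau)^{2m}}\le e^2(1+2\tau^{-2})^{-m}.
$$

Summing the geometric series gives $|H|\le3e^2\tau(1+\tau^2)\le23\tau^3$ on $|\zeta|\le1+\tau^{-2}$. Lemma 10 with $\eta=1/(100\tau^3)$ completes the proof. ∎
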